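# Testing the equivalence of polynomial size FBDDs deterministically in time $2^{O(n/\log n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Free Binary Decision Diagrams (FBDDs), also called read-once branching programs, are easy to compare if they respect the same graph ordering. For arbitrary FBDDs the known polynomial time equivalence test is randomized. We show that FBDDs of polynomial size on $n$ variables can be compared deterministically in time $2^{O(n/\log n)}$, and FBDDs of size $2^{n^{o(1)}}$ in time $2^{o(n)}$. The test computes a signature of each function separately, using explicit weights that depend only on $n$ and the size bound. The best earlier bound known to us for arbitrary polynomial size is $2^{O(n/\sqrt{\log n})}$. If one of two FBDDs of size $s$ tests all variables on every path and uses at most $q$ variable orderings, time $s^{O(1+\log q)}$ suffices. Up to a factor polynomial in the input and output size, the same bounds hold for constructing the reduced FBDD for a prescribed graph ordering. Whether the general problem is in P remains open.

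*Keywords:* Binary decision diagram; Read-once branching program; Graph ordering; Equivalence test; Derandomization

## 1. Introduction

A data structure for Boolean functions is useful for verification only if two representations can be compared. Ordered Binary Decision Diagrams (OBDDs) allow this because they are canonical for each variable ordering [5]. Free Binary Decision Diagrams (FBDDs) can be exponentially smaller, and they are canonical for each graph ordering [9,16]. However, two FBDDs that were built or optimized independently need not have a graph ordering in common. This paper is about comparing such FBDDs without random bits.

An FBDD over the variables $x_1,\ldots,x_n$ is a directed acyclic graph with one source and at most two terminal nodes, labeled 0 and 1. Every other node tests a variable and has a 0-edge and a 1-edge. No path tests a variable twice. An input selects a computation path from the source to a terminal node, whose label is the value of the represented function. The size is the number of internal nodes. An FBDD is *complete* if every computation path tests every variable.

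A *graph ordering* $G$ is defined like a complete FBDD, but has a single unlabeled terminal node. An FBDD is a *$G$-FBDD* if, for every input, the variables on its computation path occur in the same relative order as in $G$. We consider two problems.

**Equivalence of FBDDs (EqFBDD)**
*Instance:* Two FBDDs $H$ and $H'$.
*Problem:* Decide whether $H$ and $H'$ represent the same function.

**Reordering of FBDDs (ReorderFBDD)**
*Instance:* An FBDD $H$ and a graph ordering $G$.
*Problem:* Compute the reduced $G$-FBDD $H^*$ for the function represented by $H$.

The second problem arises in Sieling's work on FBDD minimization [15]. To evaluate a graph ordering one would like to construct the FBDD that it induces, and the known construction needs an equivalence test. In [15] this obstacle is avoided by using instances that are OBDDs.

For positive integer weights $w=(w_1,\ldots,w_n)$ and an input $y$, let $w(y)=\sum_i w_iy_i$. The *weight enumerator* of a function $f$ is the polynomial
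$$E_f^w(\tau)=\sum_{y:\,f(y)=1}\tau^{w(y)}.$$
Logarithms are to base 2. For $s\ge n\ge 2$ let
$$\gamma=\gamma(n,s)=\frac{n}{\log n}\,\log\Big(\frac{2\log s}{\log n}\Big).$$
Thus $\gamma=O(n/\log n)$ if $s$ is polynomial in $n$, and $\gamma=o(n)$ if $s=2^{n^{o(1)}}$. Our results are the following. All algorithms are deterministic.

**Theorem 1.** *Given $s\ge n\ge2$, one can compute in time $2^{O(\gamma)}$ a family $W$ of $2^{O(\gamma)}$ weight vectors, with entries at most $2^{O(\gamma)}$, that has the following property. If $f\ne g$ are functions of $n$ variables with FBDDs of size at most $s$, then $E_f^w\ne E_g^w$ for some $w\in W$.*

**Theorem 2.** *For FBDDs of size at most $s$ on $n\le s$ variables, EqFBDD can be solved in time $s^{O(1)}2^{O(\gamma)}$.*

**Theorem 3.** *For FBDDs of size at most $s$, one of which is complete and has at most $q$ different variable orderings on its computation paths, EqFBDD can be solved in time $s^{O(1+\log q)}$.*

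**Theorem 4.** *If $H$ has size at most $s$ and $n\le s$ variables, ReorderFBDD can be solved in time $(s+|G|+|H^*|)^{O(1)}\,2^{O(\gamma)}$. If $H$ is complete and has at most $q$ variable orderings, the factor $2^{O(\gamma)}$ can be replaced by $s^{O(\log q)}$.*

By Theorem 1, the list $(E_f^w)_{w\in W}$ identifies $f$ among all functions with FBDDs of size at most $s$. It can be computed from any FBDD for $f$, whatever its graph ordering.

The result also extends to decision-DNNFs. Beame et al. [2] showed how to convert a decision-DNNF with $N$ nodes into an FBDD with at most $N2^{\log^2N}$ nodes, in time polynomial in this bound. Hence decision-DNNFs of polynomial size can be compared in time $2^{O(n\log\log n/\log n)}$.

We do not obtain a polynomial time test for arbitrary FBDDs, or even a bound of the form $2^{n^{1-\varepsilon}}$.

We now discuss earlier work. Fortune, Hopcroft and Schmidt [7] proved in 1978 that an FBDD and an OBDD can be compared in polynomial time, and that implication between FBDDs is coNP-complete. Theorem 3 extends their positive result, which corresponds to $q=1$. Blum, Chandra and Wegman [4] placed EqFBDD in coRP by evaluating the multilinear extensions of both functions at a random point. Up to a factor independent of $f$, the value $E_f^w(\tau)$ is the multilinear extension of $f$ at the point with coordinates $\tau^{w_i}/(1+\tau^{w_i})$. So Theorem 1 supplies explicit evaluation points for their test.

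The deterministic complexity of EqFBDD is one of the open entries in the knowledge compilation map [6]. Polynomial time tests are known for two read-once oblivious algebraic branching programs with different orderings [11], and for two tree decision diagrams with different variable trees [3]. In both cases each representation has a single fixed structure on the variables.

Recently, Sheshadri [13, Corollary 9.15] gave a deterministic identity test with run time $2^{O(n/\sqrt{\log n})}$ for syntactically multilinear integer circuits with polynomial encoding length and polynomial output height. It covers FBDDs of polynomial size and is the best earlier bound for them that we know. That result concerns a more general model and is stated for a circuit given as input. For FBDDs, Theorems 1 and 2 improve its exponent, use evaluation points independent of the input, and allow sizes far beyond polynomial.

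Several ingredients of our proofs are known.

- If two paths merge in one diagram, the corresponding restrictions of the other diagram must be equivalent. This idea goes back to [7] and is used in algebraic form in [11].
- Isolation by weights goes back to [12] and was applied to oblivious programs in [1]. Hashing modulo small primes is as in [8].
- Cutting a dependency graph at a light layer resembles Valiant's depth reduction [17]. Lemma 9 is essentially the bound of Grohe et al. [10] on the weak coloring numbers of graphs of bounded treewidth.

The new step is to iterate the merging idea while choosing at random which diagram to keep, and to show that the kept diagram depends on only $O(\log s)$ earlier iterations at any time (Lemma 8).

Section 2 collects basic facts. Theorems 1 and 2 are proved in Section 3, and Theorems 3 and 4 in Section 4. Two combinatorial lemmas are postponed to Section 5. Section 6 lists open problems.

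## 2. Preliminaries

We assume that all nodes are reachable from the source. In a complete FBDD all paths from the source to a node $v$ test the same set of variables, because they can all be continued by the same path to a terminal node. We denote this set by $X(v)$. It does not contain the label of $v$. We identify a path from the source to $v$ with the assignment to $X(v)$ that selects it.

Every FBDD of size at most $s$, where $s\ge n\ge 2$, can be made complete in polynomial time. For an internal node $v$, let $X(v)$ consist of the variables tested before $v$ on at least one path. For a terminal node, let it consist of all variables. On an edge from an $x_i$-node $u$ to $v$, insert dummy tests of the variables in $X(v)\setminus(X(u)\cup\{x_i\})$. If the source is terminal, put $n$ dummy tests before it. The result has at most
$$m=4s^2$$
nodes, including the terminal nodes.

Let $H$ be a complete FBDD over a variable set $V$, and let $a$ be an assignment to $Z\subseteq V$. The *restriction* $H|a$ is obtained by bypassing every test of a variable in $Z$ along the edge selected by $a$, and then removing unreachable nodes. It is a complete FBDD over $V\setminus Z$, and its nodes are nodes of $H$. With $X(\cdot)$ still referring to $H$, we have:

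**(R1)** The paths from the source of $H|a$ to a node $v$ test exactly the variables in $X(v)\setminus Z$. In particular, the source $u$ of $H|a$ satisfies $X(u)\subseteq Z$.

**(R2)** Given $H$, the restriction $H|a$ is determined by $u$, $Z$ and the values of $a$ on $Z\setminus X(u)$. This holds because no variable of $X(u)$ is tested at or below $u$.

A $G$-FBDD is *reduced* if no node has two equal successors and no two nodes have the same label and the same successors. Deleting and merging such nodes takes polynomial time. The reduced $G$-FBDD for a function is unique up to isomorphism [16].

The weight of a partial assignment is the sum of the weights of the variables set to 1. Throughout, $t=\lceil\sqrt n\,\rceil$.

**Lemma 5.** *One can compute in polynomial time positive integer weights $w_1,\ldots,w_n\le 2^{O(t\log n)}$ with the following property. Two distinct assignments to the same variables have different weights if they differ in at most $3t$ positions.*

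**Proof.** We use the parity checks of a Reed–Solomon code. Choose a prime $p$ with $n<p\le2n$ and put
$$w_i=\sum_{j=0}^{3t-1}(i^j\bmod p)\,(pn)^j .$$
Suppose that $\sum_i\delta_iw_i=0$, where $\delta\in\{-1,0,1\}^n$ has at most $3t$ nonzero entries. The integers $c_j=\sum_i\delta_i(i^j\bmod p)$ satisfy $|c_j|<pn$ and $\sum_jc_j(pn)^j=0$. The first nonzero $c_j$ would be divisible by $pn$, so all $c_j$ vanish. Hence $\sum_i\delta_ii^j\equiv0\pmod p$ for $0\le j<3t$. Since Vandermonde matrices on distinct points are invertible, $\delta=0$. □

A *witness* for a pair of FBDDs over the same variables is an assignment on which they differ. It is *lightest* if its weight, with respect to the weights of Lemma 5, is minimal among all witnesses.

## 3. The equivalence test for arbitrary FBDDs

Theorems 1 and 2 follow from the next bound by hashing.

**Theorem 6.** *A pair of FBDDs of size at most $s$ on $n$ variables, where $s\ge n\ge 2$, has at most $2^{O(\gamma)}$ lightest witnesses.*

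We describe a procedure that turns a lightest witness into a lightest witness of a pair with at least $t$ fewer variables. Then we show that few pairs suffice as outputs. The procedure is used only in the analysis.

Let $H^0$ and $H^1$ be complete FBDDs with disjoint node sets and at most $m$ nodes each, over a common set $V\subseteq\{x_1,\ldots,x_n\}$ with $|V|>3t$. All FBDDs in the procedure are restrictions of $H^0$ or $H^1$, and $X(v)$ always refers to these two.

A path starting at the source of such a restriction is called *cheapest* if it has minimal weight among the paths to the same node in that restriction. By Lemma 5, a node at distance at most $t$ from the source has exactly one cheapest path.

The procedure gets a lightest witness $y$ of $(H^0,H^1)$ and a sequence of bits $\sigma_1,\sigma_2,\ldots$. It constructs sets $Z_i$ of fixed variables and pairs $P_i=(C_i^0,C_i^1)$ over $V\setminus Z_i$. Initially $Z_1=\emptyset$ and $P_1=(H^0,H^1)$. For $i=1,2,\ldots$ it performs the following steps.

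*Step 1:* If $|Z_i|\ge t$, output $P_i$ and stop.

*Step 2:* If, in one of $C_i^0$ and $C_i^1$, the first $t$ edges of the computation path for $y$ form a cheapest path, restrict both FBDDs by this path, output the resulting pair and stop. If both qualify, use the path in $C_i^0$.

*Step 3:* Otherwise *round $i$* takes place. For $b\in\{0,1\}$, take the shortest initial part of the computation path for $y$ in $C_i^b$ that is not cheapest. Let $A_i^b$ be its set of variables, $e_i^b$ its last edge and $v_i^b$ its last node. Put
$$N_i=A_i^0\cup A_i^1,\qquad Z_{i+1}=Z_i\cup N_i .$$
We call $C_i^{\sigma_i}$ the *kept* FBDD and $C_i^{1-\sigma_i}$ the *discarded* FBDD. Let $a_i^0$ be the part of $y$ on $N_i$. Let $a_i^1$ result from $a_i^0$ by replacing the values on $A_i^{1-\sigma_i}$ with the cheapest path to $v_i^{1-\sigma_i}$ in the discarded FBDD. The next pair is
$$C_{i+1}^0=C_i^{\sigma_i}|a_i^0,\qquad C_{i+1}^1=C_i^{\sigma_i}|a_i^1 .$$

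Let $\ell$ be the number of rounds. Since $1\le|N_i|\le2t$, we have $\ell\le t$. The output is $P_{\ell+1}$ or a restriction of it. In the output, at least $t$ and fewer than $3t$ variables of $V$ are fixed.

**Lemma 7.** *For each pair $P_i$, and for the output, the part of $y$ on the remaining variables is a lightest witness.*

**Proof.** The claim holds for $P_1$. It is preserved when both FBDDs are restricted according to $y$, which covers Step 2.

Consider round $i$. Let $C$ be the kept and $D$ the discarded FBDD, and let $y'$ be the part of $y$ outside $Z_{i+1}$. The assignments $a_i^0$ and $a_i^1$ differ only on two paths of $D$ that lead to the same node. So
$$D(a_i^0,z)=D(a_i^1,z)$$
for all assignments $z$ to $V\setminus Z_{i+1}$. Moreover, $w(a_i^1)<w(a_i^0)$.

Let $w(z)\le w(y')$. Then $(a_i^1,z)$ is lighter than the lightest witness $(a_i^0,y')$ of $P_i$. Hence
$$C(a_i^1,z)=D(a_i^1,z)=D(a_i^0,z).$$
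Thus $z$ is a witness of $P_{i+1}$ iff $(a_i^0,z)$ is a witness of $P_i$. The latter is true for $z=y'$ and false if $w(z)<w(y')$. □

A variable fixed in an early round still matters as long as the kept FBDD has not passed it. We keep track of the rounds in which such variables were fixed. For $i\le\ell$, let $u_i$ be the source of the kept FBDD $C_i^{\sigma_i}$. Define
$$S_1=\emptyset,\qquad S_{i+1}=\{i\}\cup\{j<i\mid N_j\not\subseteq X(u_i)\}.$$
For $i\ge2$, the node $u_i$ is reachable from $u_{i-1}$, so $X(u_{i-1})\subseteq X(u_i)$. It follows that
$$S_{i+1}\subseteq S_i\cup\{i\}.\tag{1}$$
Let $K=2\lceil3\log(2m)\rceil$. The next two lemmas are proved in Section 5.

**Lemma 8.** *For every lightest witness $y$ there is a sequence $\sigma$ such that $|S_i|\le K$ for all $i\le\ell+1$.*

**Lemma 9.** *Let $S_1=\emptyset,S_2,S_3,\ldots$ be sets of size at most $k$ that satisfy (1). Draw an arc from each index $i$ to every element of $S_i$. Then at most $\binom{k+r}{r}$ indices can be reached from any given index by paths with at most $r$ arcs.*

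We call a run of the procedure *good* if it satisfies the bound of Lemma 8.

**Lemma 10.** *For fixed $H^0,H^1$ and every integer $r\ge1$, the number $M$ of different outputs of good runs satisfies*
$$\log M\le \frac{6t}{r}+O\left(\binom{K+r}{r}K\log m\right).$$

**Proof.** We encode the output of a good run with this number of bits. The decoder knows $H^0$, $H^1$ and the weights, but not $y$ or $\sigma$. Call $(N_i,a_i^0,a_i^1)$ the *record* of round $i$. We need three observations.

*(a) Each of the sets $Z_i$ and $N_i$ can be described by $O(K\log m)$ bits.*

By (R1) we have $A_j^b\subseteq X(v_j^b)\subseteq Z_{j+1}$ and $X(u_i)\subseteq Z_i$. Every round $j\le i$ outside $S_{i+1}$ satisfies $N_j\subseteq X(u_i)$. Therefore
$$Z_{i+1}=X(u_i)\cup\bigcup_{j\in S_{i+1}}\big(X(v_j^0)\cup X(v_j^1)\big).$$
So $Z_{i+1}$ is specified by at most $2K+1$ nodes. Finally, $N_i=Z_{i+1}\setminus Z_i$.

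*(b) The pair $P_i$ is determined by the records of the rounds in $S_i$ and $O(K\log m)$ further bits.*

This is trivial for $i=1$. For $i\ge2$, the FBDD kept in round $i-1$ is the restriction of $H^{\sigma_1}$ by the assignments $a_j^{\sigma_{j+1}}$, $j\le i-2$. Its source is $u_{i-1}$. By (R2), only those assignments matter for which $N_j\not\subseteq X(u_{i-1})$, and these $j$ belong to $S_i$. So this FBDD is determined by $u_{i-1}$, by $Z_{i-1}$, and by the records and the bits $\sigma_{j+1}$ for these $j$. The record of round $i-1$, which also belongs to $S_i$, then yields $P_i$.

*(c) The record of round $i$ is determined by $P_i$ and $O(\log m)$ further bits.*

We supply $e_i^0$, $e_i^1$ and $\sigma_i$. By its minimality, the path chosen in $C_i^b$ in Step 3 consists of the cheapest path to the start of $e_i^b$, followed by $e_i^b$. This gives $v_i^b$, the set $A_i^b$ and the values of $y$ on $A_i^b$. Hence $N_i$ and $a_i^0$ are known. The cheapest path to $v_i^{1-\sigma_i}$ gives $a_i^1$.

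Now consider the graph of Lemma 9 on $\{1,\ldots,\ell+1\}$. Let $\Lambda_d$ be the set of indices at distance exactly $d$ from $\ell+1$. These layers are disjoint, and $\sum_j|N_j|<3t$. So there is some $d\in\{1,\ldots,r\}$ with
$$\sum_{j\in\Lambda_d}|N_j|\le 3t/r .$$
The layer $\Lambda_d$ may be empty.

The encoding has one entry for each index in $I=\Lambda_0\cup\cdots\cup\Lambda_d$, in increasing order of the indices. By Lemma 9, $|I|\le\binom{K+r}{r}$. There are two kinds of entries, distinguished by a flag.

- For $j\in\Lambda_d$, we write down the record of round $j$. By (a), this takes $2|N_j|+O(K\log m)$ bits.
- For $i\in I\setminus\Lambda_d$, all elements of $S_i$ lie in $I$ and are smaller than $i$. We write down the positions of their entries, the bits from (b) and, if $i\le\ell$, the bits from (c). Since $|I|\le t+1\le m$, this takes $O(K\log m)$ bits.

Reading the entries in order, the decoder obtains the records of all rounds in $I$, and finally $P_{\ell+1}$. If the run stops in Step 2, we add $O(\log m)$ bits that name the FBDD used there and the last node of the cheapest path. The total length is as claimed. □

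**Proof of Theorem 6.** For every lightest witness $y$ of $(H^0,H^1)$, choose a good run by Lemma 8. Map $y$ to the output of this run together with the part of $y$ on the variables of the output. This map is injective. Indeed, two lightest witnesses with the same image have the same weight and differ in fewer than $3t$ positions, so they are equal by Lemma 5.

By Lemma 7, the number of lightest witnesses of $(H^0,H^1)$ is therefore at most $M$ times the largest number of lightest witnesses of an output. Each output is again a pair of complete FBDDs with at most $m$ nodes each, and it has at least $t$ fewer variables. A pair on at most $3t$ variables has at most one lightest witness. By induction and Lemma 10, the logarithm of the number of lightest witnesses is at most
$$\frac nt\left(\frac{6t}{r}+O\left(\binom{K+r}{r}K\log m\right)\right).\tag{2}$$

It remains to choose $r$. Let $\kappa=\log m/\log n\ge1$ and
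$$r=\left\lfloor\frac{\log n}{64\log(2\kappa)}\right\rfloor .$$
Since $\log m\le4\log s$, we have $n\log(2\kappa)/\log n=O(\gamma)$. If $r=0$, then $\gamma=\Omega(n)$ and the trivial bound $2^n$ suffices.

Let $r\ge1$. Then $n/r=O(\gamma)$. From $K\le8\log m=8\kappa\log n$ and $r\ge\log n/(256\kappa)$ we get $K/r\le2^{9}(2\kappa)^2$. Hence
$$\log\binom{K+r}{r}\le r\log\big(e(1+K/r)\big)\le r\big(11+2\log(2\kappa)\big)\le\tfrac{13}{64}\log n .$$
Furthermore, $r\ge1$ implies $2\kappa\le n^{1/64}$, and so $K\log m=O(n^{1/32}\log^2n)$. The $O$-term in (2) is thus $O(n^{1/4})$. This is $O(t/r)$ because $r\le\log n$. So (2) is $O(n/r)=O(\gamma)$. □

**Proof of Theorems 1 and 2.** Let $\Phi=2^{O(\gamma)}$ be an integer upper bound from Theorem 6, and let $w$ be the weights of Lemma 5. Choose $R=2^{O(\gamma)}$ such that there are more than $n\Phi$ primes $p\le R$. The family $W$ contains for each such prime the weights
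$$w_i^{(p)}=np\,w_i+(2^i\bmod p).$$
Since $t\log n=O(\gamma)$, the bounds on the size of $W$, on its entries and on the construction time hold.

Let $f\ne g$ have FBDDs of size at most $s$, and let $y$ be a lightest witness. Suppose that another witness $z$ satisfies $w^{(p)}(z)=w^{(p)}(y)$. The terms $2^i\bmod p$ contribute less than $np$ to either side. It follows that $w(z)=w(y)$, so $z$ is also lightest, and that $p$ divides $\sum_i(y_i-z_i)2^i$. This integer is nonzero and has absolute value less than $2^{n+1}$, so it has at most $n$ prime divisors.

Thus such a $z$ exists for at most $n\Phi$ primes. For any other prime $p\le R$, the input $y$ is the only witness of its $w^{(p)}$-weight. The corresponding coefficient of $E_f^{w^{(p)}}-E_g^{w^{(p)}}$ is $\pm1$. This proves Theorem 1.

For Theorem 2, we make both FBDDs complete and compute their weight enumerators bottom-up for every $w'\in W$. A terminal node gets its label. An $x_i$-node whose 0-successor and 1-successor have the polynomials $E_0$ and $E_1$ gets $E_0+\tau^{w'_i}E_1$. All degrees are $2^{O(\gamma)}$, and all coefficients are at most $2^n$. By Theorem 1, the FBDDs are equivalent iff the polynomials at their sources agree for all $w'\in W$. □

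## 4. FBDDs with few orderings and the reordering problem

**Proof of Theorem 3.** We make the second FBDD complete. We give a recursive algorithm for two complete FBDDs $C$ and $D$ over the same variables, with at most $m$ nodes each, where $C$ has at most $q$ orderings.

For every node $v$ of $D$, fix a path $\rho_v$ from the source to $v$. Then $C$ and $D$ are equivalent iff the following conditions hold.

1. For every $b$-edge of $D$ from $u$ to $v$, the restrictions $C|(\rho_u,b)$ and $C|\rho_v$ are equivalent. Here $(\rho_u,b)$ is $\rho_u$ extended by that edge.
2. For every terminal node $v$ of $D$, the value $C(\rho_v)$ is the label of $v$.

The conditions are necessary because they hold with $D$ in place of $C$. Conversely, by induction on the length of a path $a$ to $v$, condition 1 implies that $C|a$ and $C|\rho_v$ are equivalent. Condition 2 then shows that $C$ and $D$ agree on all inputs.

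So it suffices to perform at most $2m$ comparisons of restrictions $C|a$ and $C|a'$, where $a$ and $a'$ assign the same set $Z$. For each comparison we explore pairs $(u,u')$ of nodes of $C$, starting with the source in both components.

- If $u$ and $u'$ test the same variable and it lies in $Z$, we follow $a$ from $u$ and $a'$ from $u'$.
- If they test the same variable and it lies outside $Z$, we go on with the pair of 0-successors and the pair of 1-successors.
- If they are terminal nodes, we compare their labels.
- If they test different variables, we call the pair *critical* and do not continue from it.

Let $C_u$ be the part of $C$ with source $u$. The restrictions $C|a$ and $C|a'$ are equivalent iff all compared labels agree and $C_u|a$ is equivalent to $C_{u'}|a'$ for every critical pair. Here values of variables in $X(u)=X(u')$ are ignored. There are at most $m^2$ critical pairs.

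The two nodes of a critical pair are reached by paths that test the same variables in the same order. Appending an ordering of $C_u$ or of $C_{u'}$ to this common sequence gives an ordering of $C$. Since $u$ and $u'$ have different labels, no ordering arises in both ways. Hence one of $C_u$ and $C_{u'}$ has at most $q/2$ orderings. Restriction does not increase the number of orderings. We compare $C_u|a$ and $C_{u'}|a'$ recursively, with the one that has fewer orderings in the role of $C$.

The orderings can be counted in time $(qm)^{O(1)}$ by listing their prefixes, each with the set of nodes reached by it. For $q=1$ there are no critical pairs. So the run time satisfies
$$T(q)\le2m^3\,T(\lfloor q/2\rfloor)+(qm)^{O(1)},\qquad T(1)=m^{O(1)}.$$
This gives $T(q)=s^{O(1+\log q)}$. □

The reduction of ReorderFBDD to EqFBDD is due to Sieling [14]; see also the proof of Theorem 3 in [15]. We include the short argument.

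**Proof of Theorem 4.** Let $f$ be the function represented by $H$. For every node $g$ of $G$, we build a list of paths from the source to $g$ that yield pairwise different subfunctions of $f$. The list of the source contains the empty path.

We process the nodes in topological order. Each listed path is extended by both outgoing edges. The subfunction of an extended path is compared with those of the entries at the node reached, and the path is added if its subfunction is new. Each comparison is an equivalence test for two restrictions of $H$. Linking every entry to the entries found for its two extensions yields a $G$-FBDD for $f$. Its terminal nodes are the entries at the terminal node of $G$. Reducing it gives $H^*$.

It remains to bound the lengths of the lists. Let $a$ be a path in $G$ that starts at the source. Follow $a$ in $H^*$ up to the first node $v$ that is terminal or tests a variable not assigned by $a$. No variable assigned by $a$ is tested below $v$. Otherwise some extension of $a$ would lead from $v$ to a first such test, and the order of the two tests would contradict $G$. So the subfunction for $a$ is the function represented at $v$.

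Each list therefore has at most $|H^*|+2$ entries, and polynomially many equivalence tests suffice. Theorems 2 and 3 give the claimed bounds. □

## 5. Proof of Lemmas 8 and 9

**Proof of Lemma 8.** Fix $y$ and choose the bits $\sigma_1,\sigma_2,\ldots$ independently and uniformly at random. The bits $\sigma_1,\ldots,\sigma_{j-1}$ determine whether round $j$ takes place and, if so, the sets $A_j^0$ and $A_j^1$. Let $k=K/2=\lceil3\log(2m)\rceil$.

Fix a node $v$ of $H^0$ or $H^1$. Call round $j$ *bad for $v$* if $N_j\not\subseteq X(v)$. For such a round, let $b_j$ be the least $b$ with $A_j^b\not\subseteq X(v)$. We say that the round *excludes $v$* if
$$\sigma_j=b_j\quad\text{and}\quad\sigma_{j+1}=0 .$$

Suppose that round $j$ excludes $v$ and that a round $i>j$ takes place. The FBDD kept in round $j+1$ is $C_j^{b_j}|a_j^0$. The assignment $a_j^0$ agrees with $y$ and fixes all of $A_j^{b_j}$. So the whole initial path chosen in $C_j^{b_j}$ in Step 3 is bypassed. Consequently
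$$A_j^{b_j}\subseteq X(u_{j+1})\subseteq X(u_i).$$
Since $A_j^{b_j}\not\subseteq X(v)$, we obtain $u_i\ne v$.

Let $j_1<j_2<\cdots$ be the rounds that are bad for $v$. For $h\ge1$, let $B_h(v)$ be the event that $j_{2h-1}$ exists and none of $j_1,j_3,\ldots,j_{2h-1}$ excludes $v$. Let $B_0(v)$ be the certain event.

Condition on values of $\sigma_1,\ldots,\sigma_{j-1}$ for which $j_{2h-1}=j$. These values determine $b_j$. They also determine whether $B_{h-1}(v)$ occurs, because $j_{2h-3}+1\le j-1$ for $h\ge2$. The bits $\sigma_j$ and $\sigma_{j+1}$ are still uniform, so round $j$ excludes $v$ with probability $1/4$. Hence $\Pr[B_h(v)]\le\frac34\Pr[B_{h-1}(v)]$, and
$$\Pr[B_k(v)]\le(3/4)^k<2^{-k/3}\le\frac1{2m}.$$

There are at most $2m$ nodes. So for some sequence $\sigma$ none of the events $B_k(v)$ occurs. Consider a round $i$ of the corresponding run, and put $v=u_i$. No earlier round excludes $v$. If $2k-1$ earlier rounds were bad for $v$, then $B_k(v)$ would occur. Thus at most $2k-2$ rounds $j<i$ satisfy $N_j\not\subseteq X(u_i)$, and $|S_{i+1}|\le2k-1\le K$. □

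**Proof of Lemma 9.** By (1) and $S_1=\emptyset$, all arcs lead to smaller indices. Property (1) also gives
$$j\in S_i\ \text{ and }\ j<i'\le i\quad\Longrightarrow\quad j\in S_{i'}.\tag{3}$$

We use induction on $k+r$. Let $i$ be the starting index. If $r=0$ or $S_i=\emptyset$, only $i$ is reached. Otherwise let $h=\min S_i$. We count the reachable indices in two groups.

*Indices larger than $h$.* The paths to these indices stay in $\{h+1,\ldots,i\}$. By (3), each of the sets $S_{h+1},\ldots,S_i$ contains $h$. After deleting all elements that are at most $h$ and shifting the indices, these sets satisfy the hypothesis with $k-1$ in place of $k$. So this group has at most $\binom{k-1+r}{r}$ elements.

*Indices at most $h$.* We claim that each of them can be reached from $h$ with at most $r-1$ arcs. A path from $i$ to such an index contains an arc $(c,c')$ with $c>h\ge c'$. If $c'=h$, the claim is clear. If $c'<h$, then $c\ne i$ by the choice of $h$, so the path uses at least two arcs to reach $c'$. By (3) there is an arc from $h$ to $c'$, and the claim follows again. So this group has at most $\binom{k+r-1}{r-1}$ elements.

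The two bounds add up to $\binom{k+r}{r}$. □

## 6. Conclusion and open problems

We have constructed explicit signatures of length $2^{O(n/\log n)}$ that distinguish all functions with FBDDs of a given polynomial size. They yield deterministic algorithms for comparing and reordering FBDDs. For a complete FBDD with quasi-polynomially many variable orderings, the comparison with an arbitrary FBDD takes quasi-polynomial time.

It remains open whether EqFBDD is in P. A more modest goal is time $2^{n^{1-\varepsilon}}$ for all polynomial sizes. The loss in our proof comes from rounds that fix many variables. If every round fixed at most $b$ variables, then taking $d=1$ in the proof of Lemma 10 would describe the output by $O(Kb+K^2\log m)$ bits. A long cheapest path, however, can copy information from earlier rounds to newly fixed variables, and we bound this effect only by counting variables.

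Our proof also uses that every input selects a single path in each diagram. We do not know whether Theorem 1 extends to unambiguous nondeterministic FBDDs.
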